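# Near-Optimal Recommendations for Content Spread under Large Per-User Budgets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A social network can widen the reach of its content through the connections it recommends. Chaoji, Ranu, Rastogi and Bhatt studied this task for $n$ users with at most $k$ new connections each. In their Restricted Maximum Probability Path (RMPP) model, they obtained the approximation ratio $(1-1/\mathrm e)/(3+2\sqrt{8\log(n)/k})$. General tools for submodular maximization raise this to $1/2-\epsilon$, or to $1-1/\mathrm e-O(1/\sqrt k)$.

We give a randomized polynomial-time algorithm for the RMPP model with ratio $1-1/\mathrm e-\exp(-\Omega(k))-\epsilon$, for all $k$ above an absolute constant. No budget is ever exceeded. Beating $1-1/\mathrm e$ by a constant is NP-hard for every $k$, so the ratio is optimal up to an exponentially small term. We also give a deterministic algorithm that beats $1/2$ for every $k\ge3$ and achieves $0.598$ at $k=10$.

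**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory

**Keywords:** content spread, recommendation, maximum coverage, dependent rounding

## 1. INTRODUCTION

How far a photo or an article travels in a social network depends on who is connected to whom. A provider can shape these connections by recommending them, but each user will consider only a few suggestions. Chaoji et al. [4] therefore asked for a set of relevant new edges, at most $k$ per user, that maximizes content spread.

Their algorithm computes a fractional solution, samples its edges independently, and splits the sample into feasible parts. Their main theorem [4, Theorem 4] gives the ratio $(1-1/\mathrm e)/(3+2\sqrt{8\log(n)/k})$, which is always below $0.211$.

The best guarantees we know of come from work on monotone submodular functions. Local search gives $1/2-\epsilon$ [11, 15]. Continuous greedy [17], followed by contention resolution at both ends of each edge [7, 14], gives $(1-1/\mathrm e)(1-\mathrm e^{-k}k^k/k!)^2=1-1/\mathrm e-\Theta(1/\sqrt k)$. The next example shows what makes better rounding difficult.

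EXAMPLE 1. *A user has $d\gg k$ candidate edges, each of fractional weight $k/d$. Independent sampling followed by deletion of the excess keeps about $k(1-\mathrm e^{-k}k^k/k!)$ edges on average. For $k=10$ this is $8.75$.*

*We could instead preserve all degrees exactly, but this correlates distant edges. On a four-cycle with weights $1/2$, opposite edges are then always chosen together. An audience reachable through either of two opposite edges is missed with probability $1/2$, against $1/4$ under independent sampling.* □

In this paper, we avoid both losses when $k$ is large. We select edges one at a time and rebalance the remaining fractional solution after each selection. Our contributions are the following.

- We round any fractional solution so that each edge set of weight $t$ is hit with probability at least $(1-1/\mathrm e-\exp(-\Omega(k)))\min(1,t)$, provided $k$ exceeds an absolute constant (Theorem 3).
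- For such $k$, this gives the ratio $1-1/\mathrm e-\exp(-\Omega(k))-\epsilon$ in the RMPP model (Theorem 4). The ratio $1-1/\mathrm e+\epsilon$ is NP-hard (Theorem 1).
- For any nonnegative monotone submodular objective, we obtain an explicit ratio $1-1/\mathrm e-O(1/k)-\epsilon$ that exceeds $1/2$ for all $k\ge3$ and small $\epsilon$ (Theorem 5).

## 2. THE CONTENT MAXIMIZATION PROBLEM

We use the model of [4]. The network is an undirected graph $G=(V,E)$ on $n$ nodes, and $Z$ is a set of $m$ distinct node pairs that may be recommended. Node $i$ shares content with probability $p_i$. Each piece of content $c\in C$ starts at a nonempty set of nodes $V(c)$.

The probability of a path is the product of $p_i$ over all its nodes but the last. For $X\subseteq Z$, let $q_X(j,i)$ be the largest probability of a path from $j$ to $i$ in $E\cup X$ that uses at most one edge of $X$. Values below a threshold $\theta\le1$ are replaced by zero, and $q_X(i,i)=1$. The RMPP content spread is

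$$f(X)=\sum_{c\in C}\sum_{i\in V}\Big(1-\prod_{j\in V(c)}(1-q_X(j,i))\Big).\tag{1}$$

DEFINITION 1. *A set $X\subseteq Z$ is feasible if each node lies on at most $k$ of its edges. The content maximization problem asks for a feasible set $X_{opt}$ maximizing $f$.* □

We assume $k<n$, since otherwise $Z$ is feasible. A routine reduction shows what ratio one can hope for.

THEOREM 1. *For every fixed $k\ge1$ and $\epsilon>0$, it is NP-hard to approximate RMPP content maximization within $1-1/\mathrm e+\epsilon$.*

PROOF. Given a set system and an integer $K$, it is NP-hard to decide whether $K$ sets cover all elements or any $K$ sets cover at most a $1-1/\mathrm e+\epsilon$ fraction [9]. We may assume $K\ge k/\epsilon$, as smaller instances can be solved by enumeration.

Create $\lceil K/k\rceil$ hub nodes holding a single piece of content, and one node per set, all with $p_i=1$. For each element, create $R$ nodes with $p_i=0$, adjacent in $G$ to the sets containing it. Let $Z$ consist of all hub–set pairs.

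Then $f(X)$ is $R$ times the number of elements covered by the linked sets, plus a term at most $\epsilon R$ for a polynomially large $R$. Any $K$ sets can be linked. No feasible solution links more than $(1+\epsilon)K$ sets, and by averaging these cover at most $1+\epsilon$ times as much as the best $K$ sets. The optima in the two cases thus have ratio at most $1-1/\mathrm e+4\epsilon$. Rescale $\epsilon$. □

## 3. CONTENT SPREAD AS A COVERAGE FUNCTION

The analysis in [4] rests on submodularity of $f$. We need a stronger property.

THEOREM 2. *One can sample in polynomial time a random set $A\subseteq Z$ such that $f(X)=f(\emptyset)+n|C|\Pr[X\cap A\ne\emptyset]$ for all $X\subseteq Z$.*

PROOF. Draw $(c,i)$ uniformly, and draw independent uniform numbers $\vartheta_j\in(0,1)$ for $j\in V(c)$. Say that $X$ succeeds if $\vartheta_j<q_X(j,i)$ for some $j$. By (1), this has probability $f(X)/(n|C|)$.

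A path uses at most one new edge, so $X$ succeeds exactly when $\emptyset$ or some singleton in $X$ does. Let $A=\emptyset$ if $\emptyset$ succeeds. Otherwise, let $A$ consist of the edges $e$ for which $\{e\}$ succeeds. □

## 4. APPROXIMATION ALGORITHMS

**Continuous relaxation.** Write $y(A)=\sum_{e\in A}y_e$. We draw independent samples $A_1,\dots,A_s$ from Theorem 2 and solve the usual coverage linear program [1]. It maximizes $\sum_l\min(1,y(A_l))$ subject to

$$\sum_{e\ni v}y_e\le k\quad(v\in V),\qquad 0\le y_e\le1\quad(e\in Z).\tag{2}$$

**Randomized rounding procedure.** Fix a small rational constant $\beta>0$, and then a small constant $0<c_1\le\beta^2$. Set

$$\kappa=\beta^3k^2,\qquad \delta=(nk)^{-4},\qquad T=\lfloor c_1k\rfloor.$$

The procedure keeps a selected set $X$, residual budgets $b_v=k-\deg_X(v)$, and a set of *live* edges. It also keeps nonnegative weights $w_g$ on three kinds of *items* $g$:

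- A live edge $e=uv$ has weight $x_e>0$ and *loads* both $u$ and $v$. We put $x_e=0$ for other edges.
- A live edge $e$ has a *reserve* $(e,u)$ at each endpoint $u$. It has weight $\sigma_{e,u}$ and loads only $u$.
- Each node has a *spare* item, which loads only that node.

The load of a node is the total weight of the items loading it. Between iterations, every node $v$ has load exactly $b_v$, and every live edge $e=uv$ satisfies

$$\omega_e:=\frac{\kappa x_e^2}{b_ub_v}\ \le\ \sigma_{e,u},\,\sigma_{e,v}\ \le\ \beta x_e.\tag{3}$$

Nodes with $b_v=0$ are ignored. Let $\nabla_g$ be the $0/1$ row vector of the nodes loaded by $g$, and let $L(w)=\sum_gw_g\nabla_g^\top\nabla_g$.

For a live edge $e=uv$, we now define the weights $w^e$ that result from selecting it. Let $b'=b-\mathbf 1_u-\mathbf 1_v$ and $\lambda_z=b'_z/b_z$.

- *Shrink.* Multiply the weights of each live edge $zz'$ and its reserves by $\lambda_z\lambda_{z'}$, and the spare of each $z$ by $\lambda_z$. Multiply $x_e$ by a further factor $1-\eta_e$, where $\eta_e=\beta\min(1,1/x_e)$. Call the result $\tilde w$.
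- *Refill.* Let $r_z$ be $b'_z$ minus the load of $z$ under $\tilde w$. Solve $L(\tilde w)\pi^e=r$ on the nodes with $b'_z>0$, and put $\pi^e_z=0$ elsewhere. Set $w^e_g=\tilde w_g(1+\nabla_g\pi^e)$.

The loads under $w^e$ are exactly $b'$. When an edge is *retired*, it ceases to be live. At each endpoint, the spare then absorbs the weight of the edge and of its reserve there.

**Algorithm 1: SelectAndRebalance**

*Input:* $y$ satisfying (2). *Output:* a feasible set $X$.

1. Set $X=\emptyset$. Make each edge with $y_e>0$ live, with $x_e=y_e-\beta^3y_e^2$ and both reserves equal to $\beta^3x_e^2$. Choose the spares so that all loads are $k$.
2. Repeat $T/\delta$ times:
   - *Move.* Choose at most one live edge, taking $e$ with probability $\delta x_e$. If $e$ is chosen, add it to $X$ and replace $w$ by $w^e$. With the remaining probability $p_0$, replace $w$ by $w+(\delta/p_0)\mu$, where $\mu=\sum_ex_e(w-w^e-\mathbf 1_e)$ and $\mathbf 1_e$ is the unit vector of item $e$.
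   - *Clean.* Retire the selected edge, if any, and all edges of weight zero.
   - *Transfer.* For each live $e$ with a reserve below $\omega_e$, subtract $\omega_e$ from $x_e$ and add that amount to both reserves.
   - *Discard.* Retire each live $e$ with a reserve above $\beta x_e$.
3. Return $X$.

THEOREM 3. *There are absolute constants $c_0>0$ and $k_0$ with the following property. For $k\ge k_0$ and any $y$ satisfying (2), Algorithm 1 runs in polynomial time and always returns a feasible $X$. For every $A\subseteq Z$,*

$$\Pr[X\cap A\ne\emptyset]\ \ge\ \big(1-1/\mathrm e-\exp(-c_0k)\big)\min(1,y(A)).$$

PROOF. See Appendix A. □

**Analysis of the approximation algorithm.** Our main result now follows.

THEOREM 4. *Let $k\ge k_0$ and $0<\epsilon<1$. In the RMPP model, a randomized algorithm running in time polynomial in the input size and $1/\epsilon$ returns a feasible $X$ with*

$$\mathbf E[f(X)]\ \ge\ \big(1-1/\mathrm e-\exp(-c_0k)-\epsilon\big)f(X_{opt}).$$

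PROOF. Take $s=\lceil n^2(m+\ln(2/\epsilon))/\epsilon^2\rceil$, and define

$$\hat f(X)=f(\emptyset)+\frac{n|C|}{s}\,\big|\{l:X\cap A_l\ne\emptyset\}\big|.$$

Apply Hoeffding's inequality and a union bound over all $2^m$ sets. With probability at least $1-\epsilon$, we have $|\hat f-f|\le\epsilon|C|\le\epsilon f(X_{opt})$ everywhere.

Round an optimal solution of the linear program, and let $\alpha$ be the factor in Theorem 3. The indicator vector of $X_{opt}$ satisfies (2), so for every sample $\mathbf E[\hat f(X)]\ge\alpha\hat f(X_{opt})$. Hence $\mathbf E[f(X)]\ge(\alpha-3\epsilon)f(X_{opt})$. Rescale $\epsilon$. □

**Small budgets.** Our second algorithm spends the budget in $J=k/d$ rounds. Each round uses local search to add an edge set of maximum degree $d$. Define $\alpha_k=1-(1+1/\Gamma)^{-J}$, using the first applicable row below.

| Case | $d$ | $J$ | $\Gamma$ |
|---|---|---|---|
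| $(V,Z)$ bipartite | $1$ | $k$ | $k$ |
| $k$ even | $2$ | $k/2$ | $k/2$ |
| $k$ odd | $1$ | $k$ | $k+\frac{k-1}{k+1}$ |

THEOREM 5. *Fix $\epsilon>0$. For every $k\ge1$ and every nonnegative monotone submodular $f$ given by a value oracle, a deterministic polynomial-time algorithm returns a feasible $X$ with $f(X)\ge(\alpha_k-\epsilon)f(X_{opt})$. Moreover, $\alpha_k=1-1/\mathrm e-O(1/k)$, and $\alpha_k>1/2$ for $k\ge3$.*

PROOF. See Appendix B. □

## 5. DISCUSSION

### 5.1 Why the Loss Is Exponentially Small

This subsection is an informal guide to Appendix A.

Rebalancing is close to an orthogonal projection. Consider an edge set that has not yet been hit. To second order, its fluctuations cost half the squared norm of a projected vector, while the chance of selecting one of its edges gains the whole squared norm. Correlations between distant edges therefore pay for themselves.

This requires the corrections to stay small even across sparse cuts, and reserves proportional to $x_e^2$ ensure that. They are affordable because an edge is never needed twice. Releasing part of a selected edge's weight gains order $\beta y_e^2$, whereas the reserves cost $O(\beta^2y_e^2)$. The gain covers the other errors for time $\Omega(k)$, after which only an exponentially small fraction of the weight is left.

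### 5.2 Budgets of Practical Size

We have not computed $c_0$ and $k_0$, and the proof gives impractical values. For small budgets, Theorem 5 is the relevant result. The table shows truncated values. Its last row charges independent sampling for overflow at only one endpoint, which favors that approach.

| $k$ | 2 | 3 | 4 | 10 | 20 |
|---|---|---|---|---|---|
| $\alpha_k$, general | .500 | .529 | .555 | .598 | .614 |
| $\alpha_k$, bipartite | .555 | .578 | .590 | .614 | .623 |
| $(1-1/\mathrm e)(1-\mathrm e^{-k}k^k/k!)$ | .461 | .490 | .508 | .553 | .575 |

## 6. RELATED WORK

**Link recommendation:** The problem and the RMPP model are due to Chaoji et al. [4]. D'Angelo et al. [8] study link recommendation under the independent cascade model.

**Submodular maximization:** The local search in Appendix B is that of Lee et al. [15] and Feldman et al. [11]. Our addition is to apply it in rounds against a decomposition of the optimum. A ratio of the form $1-(1+1/\ell)^{-\ell}$ also arises in work of Buchbinder and Feldman on a single matroid [3]. Recent papers still cite $1/2-\epsilon$ for matchings and for two matroids [5, 13]. Inamdar [13] reaches $1-1/\mathrm e-\epsilon$ in time exponential in the total solution size.

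**Dependent rounding:** Pipage rounding gives $1-1/\mathrm e$ for coverage under a cardinality constraint [1]. Gandhi et al. [12] preserve degrees in bipartite graphs, with negative correlation among the edges at one node. Chekuri et al. [6] and Bansal [2] use martingales with slack to obtain concentration for linear functions of a matching. Bansal's control of the covariance of each step is the closest precedent for our projection argument. The slack between $y_e$ and $1-\exp(-y_e)$, which pays for our reserves, is also exploited by measured continuous greedy [10].

## 7. CONCLUSION

For large budgets, we determined the approximability of RMPP content maximization up to a term exponentially small in $k$. We do not know whether this term can be removed for some fixed $k$, or whether Theorem 4 extends to all monotone submodular objectives. Our results do not improve on $1/2$ for $k=1$, or for $k=2$ on non-bipartite candidate graphs.

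## APPENDIX

## A. PROOF OF THEOREM 3

Constants in $O(\cdot)$ are absolute, while those in $O_\beta(\cdot)$ may depend on $\beta$. Neither depends on $c_1$. We choose $\beta$ small, then $c_1$ small, then $k_0\ge\beta^{-3}$ large. The notation $\pm R$ stands for a quantity of absolute value at most $R$. Sums over $e$ range over live edges unless stated otherwise.

Put $\tau=1/(\beta^2k)$, so that $1/\kappa\le1/k\le\tau\le\beta$ and $T\le1/\tau$. For a live edge $e=uv$, put $d_e=1/b_u+1/b_v\ge2/k$. Invariant (3) implies

$$x_e\le\beta b_ub_v/\kappa\le\tau\min(b_u,b_v)\le\beta^{-2}.\tag{4}$$

### A.1 The Procedure Is Well Defined

LEMMA 1. *Consider item weights with loads $N_u>0$, and let $s_u=N_u-\sum_vx_{uv}$. Suppose that for some $K>0$ and all $u,v$,*

$$x_{uv}\le\frac{N_uN_v}{K},\qquad s_u\ge K\sum_v\frac{x_{uv}^2}{N_uN_v}.$$

*Write $L=L(w)=N+M$, where $N=\mathrm{diag}(N_u)$ and $M_{uv}=x_{uv}$. Let $\xi_u=M\mathbf 1_u/N_u$. Then $L$ is positive definite, $\xi_u^\top L^{-1}\xi_u\le2/K$, and every entry of $L^{-1}-N^{-1}$ has absolute value at most $3/K$.*

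PROOF. Every $s_u$ is positive, so $P=N^{-1}M$ has row sums $1-s_u/N_u<1$. The symmetric matrix $\bar M=N^{-1/2}MN^{-1/2}$ is similar to $P$, so its spectrum lies in $(-1,1)$. Hence $L$ is positive definite and $(I+\bar M)^{-1}\preceq2\sum_{j\ge0}\bar M^{2j}$.

Put $\nu_j=\mathbf 1_u^\top P^j$ and $\|\nu\|^2=\sum_v\nu(v)^2/N_v$. The last inequality gives $\xi_u^\top L^{-1}\xi_u\le2\sum_{j\ge0}\|\nu_jP\|^2$. Each $\nu_j$ is nonnegative with total mass $|\nu_j|\le1$. By convexity,

$$\|\nu_jP\|^2\le\sum_v\nu_j(v)\sum_z\frac{x_{vz}^2}{N_v^2N_z}\le\frac1K\sum_v\nu_j(v)\frac{s_v}{N_v}=\frac{|\nu_j|-|\nu_{j+1}|}{K}.$$

The sum telescopes, giving the bound $2/K$. Finally,

$$L^{-1}-N^{-1}=-N^{-1}MN^{-1}+N^{-1}ML^{-1}MN^{-1}.$$

The $(u,v)$ entry is $-x_{uv}/(N_uN_v)+\xi_u^\top L^{-1}\xi_v$. Cauchy–Schwarz bounds its absolute value by $3/K$. □

By (3) and (4), Lemma 1 applies between iterations with $K=\kappa$.

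LEMMA 2. *The invariants are maintained, and $|\pi^e_z|=O(\tau)$ for all $e,z$.*

PROOF. The initial weights satisfy (3), and the spares are nonnegative because $x_e+\beta^3x_e^2\le y_e$.

Consider the selection of $e=uv$. The deficits after shrinking are

$$r_z=\sum_{a\in e}\frac{x_{az}+\sigma_{az,z}}{b_a}\quad(z\notin e),\qquad r_u=\lambda_u\Big(\frac{x_e+\sigma_{e,u}}{b_v}+\lambda_v\eta_ex_e\Big),$$

and symmetrically for $v$. By (3) and (4), $0\le r_z\le4\tau b'_z$ for all $z$, and $\sum_zr_z\le2+4\beta\le3$.

Shrinking preserves the lower bound in (3) and the first bound in (4), with $b'$ in place of $b$. The shrunken loads are at least $(1-4\tau)b'_z$. Thus Lemma 1 applies to $\tilde w$ with $K=\kappa/2$, and

$$|\pi^e_z|\le\frac{4\tau}{1-4\tau}+\frac{18}{\kappa}=O(\tau).$$

In particular, $0\le w^e\le2w$. Since $\sum_ex_e\le nk/2$, we get $|\mu_g|\le nk\,w_g$ and $p_0\ge1/2$. Each vector $w-w^e-\mathbf 1_e$ has zero load at every node. So a move without a selection also preserves loads and nonnegativity.

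For an edge that survives cleaning, the move multiplies $\omega_e/x_e$ by at most $2$. Hence $\omega_e\le2\beta x_e$, and a transfer leaves $x_e$ positive. Transfers restore the lower bound in (3), and discards restore the upper bound. Neither changes any load. □

Live edges have positive residual budgets at both ends, so $X$ stays feasible. The definition of $\mu$ gives, for the weights just after a move,

$$\mathbf E[x'_e]=(1-\delta)x_e,\qquad\mathbf E[\sigma'_{e,u}]=\sigma_{e,u}.\tag{5}$$

### A.2 Linearizing a Selection

Fix the state before a move. Let $L=L(w)$ and $\mathcal E(h)=h^\top Lh=\sum_gw_g(\nabla_gh)^2$. For $e=uv$, write $\tilde w_g=(1-\ell_g)w_g$, where $1-\ell_g$ is the shrinking factor, and set $\Pi^e=\mathbf 1_u/b_u+\mathbf 1_v/b_v-\pi^e$. Then

$$w_g-w^e_g=w_g(\nabla_g\Pi^e+\varepsilon^e_g),\qquad\varepsilon^e_g=\ell_g-\nabla_g\Big(\frac{\mathbf 1_u}{b_u}+\frac{\mathbf 1_v}{b_v}\Big)+\ell_g\nabla_g\pi^e.$$

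For $g=e$ we have $\ell_e=d_e-1/(b_ub_v)+\eta_e\lambda_u\lambda_v$. By (4) and Lemma 2,

$$|\varepsilon^e_e|=O(1),\qquad x_e|\varepsilon^e_e|=O(\beta),\qquad\varepsilon^e_e=\eta_e+O_\beta(d_e).\tag{6}$$

For $g\ne e$, the first two terms of $\varepsilon^e_g$ cancel, unless $g$ is a reserve $(az,z)$ with $a\in e$. In that case their difference lies in $[0,1/b_a]$.

Accordingly, for a large absolute constant $C_0$, define $\gamma_{u,g}=C_0\tau/b_u$ if $g$ loads $u$. Define $\gamma_{u,g}=C_0/b_u$ if $g$ has the form $(uz,z)$, and $\gamma_{u,g}=0$ otherwise. Then

$$|\varepsilon^e_g|\le\gamma_{u,g}+\gamma_{v,g}\quad(g\ne e),\qquad\sum_gw_g\gamma_{u,g}=O(\beta),\qquad\sum_ub_u\gamma_{u,g}=O(1).\tag{7}$$

The middle bound uses $\sigma_{uz,z}\le\beta x_{uz}$. For a vector $h$, put $H_u=\sum_gw_g\gamma_{u,g}|\nabla_gh|$. Cauchy–Schwarz and (7) give

$$\sum_ub_uH_u^2=O(\beta)\,\mathcal E(h).\tag{8}$$

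Selecting $e$ lowers the loads by $\mathbf 1_u+\mathbf 1_v$, so $\sum_g(w_g-w^e_g)\nabla_gh=\nabla_eh$. Therefore

$$h^\top L\Pi^e=\nabla_eh-\sum_gw_g\varepsilon^e_g\nabla_gh=(1-x_e\varepsilon^e_e)\nabla_eh\pm(H_u+H_v).\tag{9}$$

We will also use that $\sum_{e=uv}x_e(F_u+F_v)^2\le2\sum_ub_uF_u^2$ for every vector $F$.

LEMMA 3. *For every node $z$, $\sum_ex_e(\pi^e_z)^2=O(\tau)$.*

PROOF. The first equality of (9), with $h=\mathbf 1_z$, rearranges to

$$\pi^e_z=\xi_z^\top\Pi^e+\zeta^e,\qquad\zeta^e=\frac1{b_z}\sum_{g\text{ loads }z}w_g\varepsilon^e_g.$$

Next take $h=L^{-1}\xi_z$. Lemma 1 gives $\mathcal E(h)\le2/\kappa$, so (8) and (9) give $\sum_ex_e(\xi_z^\top\Pi^e)^2=O(1/\kappa)$.

By (6) and (7), $\sum_ex_e|\varepsilon^e_g|=O(1)$ for each item $g$. Hence $\sum_ex_e|\zeta^e|=O(1)$. Finally, $(\pi^e_z)^2\le(\xi_z^\top\Pi^e)^2+2|\pi^e_z||\zeta^e|$. Sum with weights $x_e$ and apply Lemma 2. □

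### A.3 The Cost of the Reserves

LEMMA 4. *For each edge $g$, the expected total weight removed from $x_g$ by transfers and discards is $O(\beta^2y_g^2)$. Before every move, $\mathbf E[x_g^2d_g]=O(y_g^2/k)$, where the quantity is zero if $g$ is not live.*

PROOF. Let $g=zz'$. Put $\psi=\omega_g^2/\sigma_{g,z}$ while $g$ is live, and $\psi=0$ otherwise.

Consider one move with $g$ live. Let $\rho$ and $\rho'$ be the relative changes it makes to $x_g$ and $\sigma_{g,z}$, and let $\ell$ be the fraction by which $b_zb_{z'}$ falls. By (5), $\mathbf E[\rho]=-\delta$ and $\mathbf E[\rho']=0$. Also $\mathbf E[\ell]\le2\delta$, since an edge at $z$ is selected with probability at most $\delta b_z$, and likewise for $z'$. Thus

$$\mathbf E[4\rho-\rho'+2\ell]\le0.$$

Let $\psi'$ be the value after the move and cleaning. There are three cases.

- *An edge $e\ne g$ is selected.* Then $1+\rho=(1-\ell)(1+\nabla_g\pi^e)$ and $1+\rho'=(1-\ell)(1+\pi^e_z)$. Hence
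$$\frac{\psi'}{\psi}=(1-\ell)\frac{(1+\nabla_g\pi^e)^4}{1+\pi^e_z}\le1+4\rho-\rho'+2\ell+O\big((\pi^e_z)^2+(\pi^e_{z'})^2\big).$$
- *The edge $g$ is selected.* Both $1+\rho$ and $1+\rho'$ equal $(1-\ell)(1+O(\beta))$. Hence $1+4\rho-\rho'+2\ell=(1-\ell)(1+O(\beta))\ge0=\psi'/\psi$.
- *No edge is selected.* Then $\ell=0$ and $\psi'/\psi\le1+4\rho-\rho'+O((\delta nk)^2)$.

By Lemma 3, $\mathbf E[\psi']\le(1+O(\delta\tau))\psi$.

Let $\Psi$ be the sum of $\psi$ over both endpoints, and let $W$ be the total amount transferred from $x_g$ so far. A transfer of $\omega$, triggered by a reserve $\sigma<\omega$, lowers $\Psi$ by at least $\omega^2/\sigma-\omega^2/(\sigma+\omega)\ge\omega/2$. So $\mathbf E[\Psi+W/2]$ grows by a factor at most $1+O(\delta\tau)$ per iteration. It starts at no more than $2\beta^3y_g^2$, and there are at most $1/(\delta\tau)$ iterations. Hence $\mathbf E[W]=O(\beta^3y_g^2)$.

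For the analysis, freeze each reserve at its last value when $g$ is retired. By (5), its expectation is always at most $\beta^3y_g^2+\mathbf E[W]=O(\beta^3y_g^2)$. A discard removes at most $1/\beta$ times the sum of the two frozen reserves, which proves the first claim. The second follows from $x_g^2d_g=\omega_g(b_z+b_{z'})/\kappa\le2k\sigma_{g,z}/\kappa$. □

### A.4 The Effect of One Move on Coverage

Define a convex function $\varphi$ by $\varphi(0)=0$ and $\varphi'(x)=1+\beta\min(x,1)$. For $B\subseteq Z$, let

$$S(B)=\sum_{e\in B}\varphi(x_e),\qquad Q(B)=\sum_{e\in B}x_e^2d_e,\qquad\Lambda=\beta/\tau=\beta^3k.$$

LEMMA 5. *Suppose $S(B)\le\Lambda$ before a move, and let $S'(B)$ be its value after the move. Let $I$ indicate that the move selects no edge of $B$. Then*

$$\mathbf E[I\exp(-S'(B))]\le\exp(-S(B))+O_\beta(\delta)\,Q(B).$$

PROOF. We may assume all edges of $B$ are live. Write $S=S(B)$ and $Q=Q(B)$. Put $a_e=\varphi'(x_e)=1+x_e\eta_e$ for $e\in B$, and $a_g=0$ for all other items. Let $\Delta_e=a^\top(w-w^e)$.

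By convexity, $S'\ge S-\Delta_e$ if $e$ is selected, and $S'\ge S+(\delta/p_0)a^\top\mu$ if nothing is. Here $a^\top\mu=\sum_ex_e(\Delta_e-a_e)$ and $|a^\top\mu|\le2nk\,x(B)$. Since $x(B)^2\le n^2kQ$, the choice of $\delta$ gives

$$p_0\exp\big(-(\delta/p_0)a^\top\mu\big)\le p_0-\delta a^\top\mu+\delta Q.$$

With $\chi(t)=\exp(t)-1-t$, it follows that $\mathbf E[I\exp(S-S')]\le1+\delta(D_1+D_2+Q)$, where

$$D_1=\sum_{e\in B}x_e(a_e-1-\Delta_e),\qquad D_2=\sum_{e\notin B}x_e\chi(\Delta_e).$$

As $(1+S)\exp(-S)\le1$, it suffices to prove $D_1+D_2\le O_\beta((1+S)Q)$.

*The projection.* Let $t_u=b_u^{-1}\sum_{e\ni u}x_ea_e\in[0,1+\beta]$. Let $h$ solve $Lh=\sum_ex_ea_e\nabla_e^\top$, so that $(Lh)_u=b_ut_u$. Write $\mathcal E=\mathcal E(h)$. Then

$$\mathcal E=\sum_{e\in B}x_ea_e\nabla_eh,\qquad\sum_ub_ut_u^2\le2\mathcal E.\tag{10}$$

The second statement is Cauchy–Schwarz applied to $b_ut_u=\sum_{g\text{ loads }u}w_g\nabla_gh$. Since $\sum_ub_ut_u\le3S$, Lemma 1 gives $h_u=t_u+O(S/\kappa)$. In particular,

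$$h_u=t_u+O(\beta),\qquad|\nabla_eh|=O(Sd_e).\tag{11}$$

Now $\Delta_e=h^\top L\Pi^e+\sum_gw_ga_g\varepsilon^e_g$. Put $R_u=H_u+C_0\tau t_u$. From (7)–(10), for $e=uv$,

$$\Delta_e=\nabla_eh+x_e\varepsilon^e_e(a_e-\nabla_eh)\pm(R_u+R_v),\qquad\sum_ub_uR_u^2=O(\beta)\mathcal E.\tag{12}$$

*Bounding $D_1$.* For $e\in B$, substituting $a_e=1+x_e\eta_e$ into (12) gives

$$a_e-1-\Delta_e\le-a_e\nabla_eh+x_e(\eta_e-a_e\varepsilon^e_e)+x_e(\eta_e+\varepsilon^e_e)\nabla_eh+R_u+R_v.$$

By (6), (11) and $a_e\ge1$, the two middle terms total at most $O_\beta((1+S)x_ed_e)$. By (10), (12) and Cauchy–Schwarz,

$$\sum_{e=uv\in B}x_e(R_u+R_v)\le\sum_ub_ut_uR_u=O(\sqrt\beta)\,\mathcal E.$$

Summing over $B$ and using (10), we obtain

$$D_1\le-(1-O(\sqrt\beta))\,\mathcal E+O_\beta((1+S)Q).\tag{13}$$

*Bounding $D_2$.* For $e\notin B$, (6) and (12) give $\Delta_e=(1+O(\beta))\nabla_eh\pm(R_u+R_v)$. By Cauchy–Schwarz,

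$$\sum_{e\notin B}x_e\Delta_e^2\le\sum_{e\notin B}x_e(\nabla_eh)^2+O(\sqrt\beta)\,\mathcal E.\tag{14}$$

Also $w_g-w^e_g=w_g(\ell_g+O(\tau))$ for every item. For $e=uv\notin B$, this gives

$$\Delta_e\le t_u+t_v+O(\tau S)\le t_u+t_v+O(\beta)\le2.01.$$

The function $\chi(t)/t^2=\int_0^1(1-s)\exp(st)\,ds$ is increasing. It is below $0.97$ at $1.7$ and below $1.11$ at $2.01$. So $\chi(t)\le0.97t^2$ for $t\le1.7$, and $\chi(t)\le0.97t^2+0.6$ for $t\le2.01$.

Call $u$ *heavy* if $t_u\ge0.8$, and let $b^*$ be the sum of $b_u$ over heavy nodes. An edge outside $B$ with $\Delta_e>1.7$ has a heavy endpoint. At a heavy node $u$, the edges of $B$ weigh at least $0.79b_u$, so the others weigh at most $0.21b_u$. Hence

$$D_2\le0.97\sum_{e\notin B}x_e\Delta_e^2+0.126\,b^*.$$

By (11), every edge at a heavy node has $\nabla_eh\ge0.79$. Each edge has two endpoints, so

$$\sum_{e\in B}x_e(\nabla_eh)^2\ge\tfrac12(0.79)^3b^*\ge0.24\,b^*.$$

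Since $0.126\le0.97\cdot0.24$, these bounds and (14) give $D_2\le(0.97+O(\sqrt\beta))\,\mathcal E$. Add (13). For small $\beta$, the coefficient of $\mathcal E$ is negative. □

### A.5 Completing the Proof

Fix $A\subseteq Z$ with $y(A)\le2$, and let $q\le2$ be the sum of $y_e^2$ over all edges of $A$. Define

$$U=\mathbf 1[X\cap A=\emptyset]\cdot\min_{B\subseteq A}\big(\exp(-S(B))+\exp(-\Lambda/2)\,x(B)\big).$$

For large $k$, a minimizing $B$ has $S(B)\le\Lambda$. Indeed, if $S(B)>\Lambda$, its value exceeds $\exp(-\Lambda/2)\Lambda/(1+\beta)$. By (4), $B$ then has a subset with $\Lambda/2\le S\le\Lambda/2+2\beta^{-2}$. That subset has value at most $\exp(-\Lambda/2)(1+\Lambda/2+2\beta^{-2})$, which is smaller.

Apply Lemma 5 and (5) to a minimizer. A move raises $U$ in expectation by at most $O_\beta(\delta)Q(A)$. By Lemma 4, these increases total $O_\beta(T/k)q=O_\beta(c_1)q$.

Cleaning does not change $U$. Lowering an edge weight in $A$ by $t$ raises $U$ by at most $2t$. By Lemma 4, transfers and discards therefore add $O(\beta^2)q$ in expectation.

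At termination, $\mathbf 1[X\cap A=\emptyset]\le U+2x(A)$, and (5) gives $\mathbf E[x(A)]\le\exp(-T)y(A)$. Let $S_0$ be the initial value of $S(A)$, and put $\epsilon_k=\exp(-\Lambda/2)+2\exp(-T)$. We have shown

$$\Pr[X\cap A=\emptyset]\le\exp(-S_0)+\big(O(\beta^2)+O_\beta(c_1)\big)q+\epsilon_k\,y(A).$$

Initially, $\varphi(x_e)=x_e+\beta x_e^2/2\ge y_e+\beta y_e^2/4$. Thus

$$\exp(-S_0)\le\exp(-y(A))(1-\beta q/8)\le\exp(-y(A))-\beta q/60.$$

Choose $\beta$ so that the $O(\beta^2)$ term is at most $\beta/120$. Then choose $c_1$ so that the $O_\beta(c_1)$ term is too. This leaves

$$\Pr[X\cap A=\emptyset]\le\exp(-y(A))+\epsilon_k\,y(A).$$

Now let $A$ be arbitrary. If $y(A)\le1$, use $1-\exp(-y(A))\ge(1-1/\mathrm e)y(A)$. Otherwise, apply the bound to a subset of $A$ with weight in $[1,2]$. Since $2\epsilon_k\le\exp(-c_0k)$ for suitable $c_0$ and $k_0$, the stated inequality follows.

*Running time.* There are polynomially many iterations, each solving at most $m$ linear systems. To control bit lengths, round edge and reserve weights down after each move, with relative error at most $\delta^2\exp(-k)$, and give the excess to the spares. The effect on $\psi$ is absorbed by the factor $1+O(\delta\tau)$ in Lemma 4. The expected total effect on $U$ is at most $\exp(-k)y(A)$, which can be absorbed into $\epsilon_k$. A surviving weight falls by at most a constant factor per iteration, so polynomially many bits suffice. □

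## B. PROOF OF THEOREM 5

Call an edge set *$d$-bounded* if its maximum degree is at most $d$, and write $g(Y\mid M)=g(Y\cup M)-g(M)$. We include a proof of the local search inequality from [11, 15].

LEMMA 6. *Let $g$ be monotone submodular with $g(\emptyset)=0$, and let $p\ge1$ be an integer. In time $m^{O(p)}$ one can find a $d$-bounded $M$ such that $g(Y\mid M)\le(1+2/p)g(M)$ for every $d$-bounded $Y$.*

PROOF. Start from the best single edge. If its value is zero, then $g$ vanishes. Otherwise, repeatedly add at most $p$ edges and remove at most $2p$, whenever the result is $d$-bounded and the value grows by a factor exceeding $1+1/(pm)$. No set is worth more than $m$ times the first, so there are $O(pm\log m)$ improvements.

Let $M$ be the final set. At each node, form as many disjoint pairs as possible, each consisting of an edge of $Y\setminus M$ and an edge of $M\setminus Y$. For $D\subseteq Y\setminus M$, let $D^*$ be its set of partners. In $(M\setminus D^*)\cup D$, each node has degree at most the larger of its degrees in $M$ and $Y$. So for $|D|\le p$, submodularity and local optimality give

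$$g(D\mid M)-g(D^*\mid M\setminus D^*)\le g(M)/(pm).\tag{15}$$

The pairing arranges the edges into alternating paths and cycles. If a component has between $1$ and $p$ edges of $Y$, take the set of these edges $p$ times. If it has more, order them cyclically along the component and take every window of $p$ consecutive ones.

This gives at most $pm$ sets $D$. Each edge of $Y\setminus M$ lies in exactly $p$ of them, and each edge of $M$ lies in at most $p+1$ of the sets $D^*$. Expanding into marginal values in a fixed order, submodularity yields

$$\sum_Dg(D\mid M)\ge p\,g(Y\mid M),\qquad\sum_Dg(D^*\mid M\setminus D^*)\le(p+1)g(M).$$

Summing (15) proves the lemma. □

The indicator vector of $X_{opt}$ can be written as $\sum_j\gamma_j\mathbf 1_{Y_j}$, with each $Y_j$ $d$-bounded, $\gamma_j\ge0$, and $\sum_j\gamma_j\le\Gamma$. This follows from three classical theorems [16].

- *Bipartite case (Kőnig).* A bipartite graph of maximum degree at most $k$ splits into $k$ matchings.
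- *Even $k$ (Petersen).* A graph of maximum degree at most $k$ splits into $k/2$ sets that are $2$-bounded.
- *Odd $k$ (Edmonds).* A nonnegative edge vector is a convex combination of matchings if each node has weight at most $1$ and each set of $t$ nodes, $t\ge3$ odd, spans weight at most $(t-1)/2$. We check this for $\mathbf 1_{X_{opt}}/\Gamma$. For $t\le k$, such a set spans at most $k(t-1)/2$ edges. For $t\ge k+2$, it spans at most $(kt-1)/2\le\Gamma(t-1)/2$ edges.

Start with $X_0=\emptyset$. In round $i$, apply Lemma 6 to $g=f(\cdot\mid X_{i-1})$ with $p=\lceil2/\epsilon\rceil$, and set $X_i=X_{i-1}\cup M$. The output $X_J$ is feasible because $Jd=k$.

Let $G_i=f(X_{opt})-f(X_i)$. Monotonicity, submodularity and Lemma 6 give

$$G_i\le\sum_j\gamma_jf(Y_j\mid X_i)\le(1+\epsilon)\Gamma\,(G_{i-1}-G_i).$$

Iterating and applying Bernoulli's inequality,

$$G_J\le\Big(1+\frac1{(1+\epsilon)\Gamma}\Big)^{-J}G_0\le\Big(1+\frac1\Gamma\Big)^{-J/(1+\epsilon)}G_0\le(1-\alpha_k+\epsilon)f(X_{opt}).$$

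In each case $J\ln(1+1/\Gamma)=1-O(1/k)$, which gives the asymptotic form of $\alpha_k$. In the bipartite and even cases with $k\ge3$, we have $\Gamma=J\ge2$, so $\alpha_k\ge5/9$. In the odd case, $\alpha_3=1-(7/9)^3>1/2$, and $\alpha_k\ge1-(6/7)^5>1/2$ for $k\ge5$. □
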